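# Stretched-exponential error propagation in Regress-Later Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balata and Palczewski bounded the loss of their Regress-Later performance iteration by the error of one regression times a factor exponential in the horizon $N$. We ask whether errors can compound at this speed when the same decision problem is faced at every date. For stationary problems they cannot: with $K$ basis functions the worst-case factor is $\exp(\Theta(N^{K/(K+2)}))$. The upper bound needs no margin condition, and only the true value function has to be close to the span of the basis. The lower bound holds for every bounded basis containing the constants and every non-atomic training measure. For mixing processes we also bound the loss per step uniformly in $N$, for any terminal condition. Neither upper bound holds for value iteration.

## 1 Introduction

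This paper determines how fast regression errors can grow in the performance iteration of Balata and Palczewski (2017) when the control problem is stationary.

Take a Markov process on a Borel set $\mathcal D\subseteq\mathbb R^d$, steered by controls from a compact set $U$, and write $P^uh(x)=\mathbb E[h(X_{n+1})\mid X_n=x,u_n=u]$. The aim is to maximise the expectation of $\sum_{n<N}f(X_n,u_n)+g(X_N)$. Neither the dynamics nor $f$ depends on $n$. The value with $j$ steps to go solves
$$V_0=g,\qquad V_j(x)=\max_{u\in U}\{f(x,u)+P^uV_{j-1}(x)\}.\tag{1}$$

Regression Monte Carlo replaces $V_{j-1}$ by a combination of $K$ basis functions, fitted at $M$ points drawn from a training measure $\mu$. In the Regress-Later variant (Glasserman and Yu, 2004), $P^u$ is then applied exactly. Value iteration, after Tsitsiklis and Van Roy (2001), regresses the previous estimate of the value. Performance iteration, after Longstaff and Schwartz (2001), regresses the reward realised by the controls already computed.

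For transition densities bounded by $\bar R^2$, Balata and Palczewski bound the losses of the two policies by the one-step error times factors of order $N\bar R^N$ and $(3\bar R)^N$ respectively. The second factor is the larger, although performance iteration did better in their doorway experiment. They lower it to order $\bar R^N$ under an extra assumption on the computed policy.

Polynomial bounds are known for related schemes when much more than the true value function can be approximated. Munos and Szepesvári (2008) and Belomestny and Schoenmakers (2022) need to approximate the one-step images of all candidate functions, and Bagnell et al. (2003) need all the greedy policies encountered. Xie and Jiang (2021) avoid such conditions with a different algorithm, which compares all pairs of candidates. Without them, value iteration can diverge (Tsitsiklis and Van Roy, 1996), and backward policy search can compound errors exponentially on time-dependent problems (Krishnamurthy, Li and Sekhari, 2025).

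Another line of work shows that a greedy policy can be more accurate than the estimate behind it. This underlies the view of policy iteration as Newton's method (Puterman and Brumelle, 1979). It has been quantified under margin conditions, which limit the occurrence of near-ties (Belomestny, 2011; Farahmand, 2011; Wang, Blanchet and Glynn, 2026).

We use neither kind of assumption. Performance iteration passes on only the cost of the decisions that an error has spoiled. To double an error quickly, the problem must therefore offer a mistake whose cost is comparable to that error. We show that a stationary problem can offer such mistakes at only a limited number of scales, set by the geometry of $\mathbb R^{K-1}$. Counting scales is familiar from analyses of exact Newton and policy iterations (Radzik, 1992; Ye, 2011). To our knowledge it has not been applied to the propagation of regression errors.

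We make three contributions. We prove the upper bound $\exp(CN^{K/(K+2)})$ for stationary problems. We prove a bound uniform in $N$ for mixing processes with any terminal condition. Finally, we show that the exponent $K/(K+2)$ is attained.

Section 2 contains the assumptions and three lemmas. Section 3 states the theorems, and Section 4 proves them. The examples in Section 5 cover value iteration, problems with two controls, and the role of our hypotheses. Section 6 concludes.

## 2 Assumptions and preliminary results

### 2.1 Assumptions

**Assumption 1.** The transitions have a density with respect to the probability measure $\mu$: $P^uh(x)=\int h(y)r(x,u;y)\mu(dy)$, with $r\le\bar R^2$. Necessarily $\bar R\ge1$.

**Assumption 2.** The functions $f$ and $g$ are bounded and measurable. If $h$ is one of the $V_j$ or a combination of basis functions, the maximum of $f(x,u)+P^uh(x)$ over $u$ is attained, measurably in $x$ and in the coefficients.

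**Assumption 3.** The basis spans a subspace of $L^2_\mu$ of dimension $K\ge2$ which contains the constants.

These assumptions are in force throughout. Put $\Gamma=N\|f\|_\infty+\|g\|_\infty$, and let $A\le\infty$ be the number of controls.

**Definition 1.** The problem is *stationary* if $V_1-g$ is constant, and hence $V_j-g$ is constant for all $j$.

**Definition 2.** A number $\tau\in[2,\infty]$ is a *mixing time* if any two of the laws $r(x,u;\cdot)\mu$ are at total variation distance at most $\beta:=1-1/\tau$.

*Remark 1.* Stationarity means that $g$ solves the average-reward optimality equation, so (1) is in its steady state. The value $\tau=\infty$ is always allowed.

### 2.2 Projection and seminorms

The algorithm depends only on the span of the basis, so we take the basis orthonormal and of the form $(1,\psi)$, with $\psi:\mathcal D\to\mathbb R^{K-1}$. Write
$$[h]=\int h\psi\,d\mu,\qquad \Pi h=\int h\,d\mu+[h]\cdot\psi,\qquad\hat\psi(x,u)=P^u\psi(x),$$
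and let $\epsilon_K=\max_{j<N}\|V_j-\Pi V_j\|_{L^2_\mu}$.

We use three seminorms: the standard deviation $\operatorname{sd}(h)$ under $\mu$, the oscillation $\operatorname{osc}(h)=\sup h-\inf h$, and the spread of conditional expectations
$$\operatorname{sp}(h)=\sup_{x,u}P^uh(x)-\inf_{x,u}P^uh(x).$$
For a control map $\pi$ we write $P^\pi h(x)=P^{\pi(x)}h(x)$.

### 2.3 Preliminary results

**Lemma 1 (Conditional expectations).** We have $|\hat\psi|\le\bar R$ and $|[h]|\le\operatorname{sd}(h)\le\frac12\operatorname{osc}(h)$. Moreover,
$$\operatorname{osc}(P^\pi h)\le\operatorname{sp}(h)\le\min\{2\bar R\operatorname{sd}(h),\ \beta\operatorname{osc}(h)\},$$
and $\operatorname{sp}(h)\le\bar R^2\int h\,d\mu$ if $h\ge0$.

*Proof.* Each density has $L^2_\mu$-norm at most $\bar R$. Bessel's inequality gives the bounds on $\hat\psi$ and $[h]$. The Cauchy–Schwarz inequality, applied to $h-\int h\,d\mu$, gives $\operatorname{sp}(h)\le2\bar R\operatorname{sd}(h)$. If $h\ge0$, then $0\le P^uh\le\bar R^2\int h\,d\mu$. The other claims follow from the definitions. ∎

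**Lemma 2 (Sampling error).** Let $(X^m,J^m)_{m\le M}$ be i.i.d. with $X^m\sim\mu$ and $|J^m|\le b$. Then the mean square error of $\frac1M\sum_mJ^m\psi(X^m)$ about its mean is at most $Kb^2/M$.

*Proof.* It is at most $M^{-1}\mathbb E|J^1\psi(X^1)|^2\le b^2(K-1)/M$. ∎

The next proof uses the classical device of passing to a parallel body (Dudley, 1974; Bronshtein and Ivanov, 1975).

**Lemma 3 (Escaping sequences).** Let $0<t\le1$, and let $q_1,\dots,q_n$ lie in the unit ball of $\mathbb R^{K-1}$. Suppose that for each $l$ there is a unit vector $\omega_l$ with $(q_l-q_i)\cdot\omega_l\ge t$ for all $i<l$. Then $n\le(8/t)^{K/2}$.

*Proof.* Consider the caps $\{q_l+x:|x|\le1,\ x\cdot\omega_l>1-t\}$. Cap $l$ misses the unit ball around $q_i$ for $i<l$, so the caps are disjoint. They lie in the ball of radius $2$.

Let $v_k$ be the volume of the unit ball of $\mathbb R^k$. Each cap contains, up to a null set, a cone of height $t$ and base radius $\sqrt t$, whose volume is $v_{K-2}t^{K/2}/(K-1)$. Since $v_{K-1}\le2v_{K-2}$, we get $n\le(K-1)2^Kt^{-K/2}$. Finally, $K-1\le2^{K/2}$. ∎

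## 3 Regress-Later Monte Carlo over long horizons

### 3.1 Performance iteration

In our notation, Algorithm 2 of Balata and Palczewski (2017) is as follows.

**Algorithm 1.** For $j=0,\dots,N-1$:

1. Draw new independent points $X_j^1,\dots,X_j^M$ from $\mu$.
2. From each point simulate an independent path of length $j$ under the maps $\pi_j,\dots,\pi_1$, and record its total reward $J_j^m$.
3. Set $a_j=\frac1M\sum_mJ_j^m\psi(X_j^m)$ and choose
$$\pi_{j+1}(x)\in\arg\max_{u\in U}\{f(x,u)+a_j\cdot\hat\psi(x,u)\}.\tag{2}$$

The constant coefficient is omitted because it does not affect (2). When $U$ is finite, ties are broken by a fixed ordering.

Given the training data, the true performance of the computed policy is
$$\tilde V_0=g,\qquad\tilde V_j=f(\cdot,\pi_j)+P^{\pi_j}\tilde V_{j-1}.$$
Define the coefficient errors $\zeta_j=a_j-[\tilde V_j]$ and the *one-step error*
$$z=\epsilon_K+\max_{j<N}|\zeta_j|.$$
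Lemma 2, applied conditionally at each step, gives
$$(\mathbb Ez^2)^{1/2}\le\epsilon_K+\Gamma\sqrt{KN/M}.\tag{3}$$
By *exact projections* we mean the scheme with all $\zeta_j=0$.

Set
$$E_{\rm hor}=\min\{N^{K/(K+2)},\sqrt{AN}\},\qquad E_{\rm mix}=\min\{(128\bar R^3\tau)^{K/2},A\tau\},$$
and $E=\min\{E_{\rm hor},E_{\rm mix}\}$. The letter $C$ denotes constants depending on $\bar R$ only.

**Theorem 1.** For a stationary problem and every $x\in\mathcal D$,
$$0\le V_N(x)-\tilde V_N(x)\le N e^{CE}z.$$

Thus the loss per step is at most $\exp(CN^{K/(K+2)})z$. If $\tau<\infty$, it is at most a multiple of $z$ that does not depend on $N$. Mixing also lets us drop stationarity.

**Theorem 2.** Let $\tau<\infty$ and let $g$ be arbitrary. Put $\Gamma_1=\|f\|_\infty+\|g\|_\infty$ and $\alpha=1/(1+\tau\ln(5\bar R^3))$. For all $N$ and $x$,
$$V_N(x)-\tilde V_N(x)\le N e^{CE_{\rm mix}}\,\Gamma_1^{1-\alpha}z^\alpha.$$

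*Remark 2.* Both theorems hold for every realisation of the coefficients $a_j$, so they also apply to other estimators of $[\tilde V_j]$. If $\epsilon_K=0$ and the process mixes, (3) shows that the expected loss per step tends to zero whenever $M/N^3\to\infty$.

### 3.2 Sharpness

**Theorem 3.** Fix a non-atomic $\mu$, a bounded basis, and $\bar R^2>2$. There is $\gamma>0$ such that the following holds for all large $N$ and all $0<\sigma\le N^{-3/2}$. In each of the two cases below there is a stationary problem with finitely many controls, $\Gamma\le3$ and mixing time $\tau\le\gamma^{-1}N^{2/(K+2)}$ for which
$$\int(V_N-\tilde V_N)\,d\mu\ \ge\ \gamma\min\{1,\ \sigma\exp(\gamma N^{K/(K+2)})\}.\tag{4}$$

(a) *Sampling error.* Algorithm 1 is run with $M=\sigma^{-2}$ points, $\epsilon_K=0$, and (4) holds with probability at least $1/2$.

(b) *Approximation error.* Projections are exact and $\epsilon_K\le\sigma/\gamma$.

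Call the *amplification factor* of a class of problems the smallest $F$ such that $V_N-\tilde V_N\le NFz$ throughout the class. Theorem 1 and Theorem 3(b), with $\sigma$ small, give the following.

**Corollary 1.** In the setting of Theorem 3, the amplification factor of the stationary problems is $\exp(\Theta(N^{K/(K+2)}))$.

*Remark 3.* The problems in Theorem 3 satisfy $N^{K/(K+2)}\ge(\gamma\tau)^{K/2}$. Hence the power $\tau^{K/2}$ in Theorem 1 cannot be lowered either.

### 3.3 Value vs. performance iteration

The table collects the amplification factors of performance iteration in the setting of Theorem 3.

| Class of problems | Factor | Lower bound |
|---|---|---|
| Time-dependent reward | $\exp(\Theta(N))$ | Section 5.3 |
| Stationary | $\exp(\Theta(N^{K/(K+2)}))$ | Theorem 3 |
| Stationary, two controls | $\exp(\Theta(\sqrt N))$ | Section 5.2 |
| Stationary, fixed $\tau<\infty$ | bounded in $N$ | |

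The exponent in the second row depends on the basis only through its size. It is $1/2$ for $\{1,x\}$ and $3/5$ for $\{1,x,x^2\}$, the basis of the doorway experiment.

Value iteration can amplify errors exponentially even on stationary problems with two controls, two basis functions and $\tau=5$ (Section 5.1).

## 4 Proofs

### 4.1 One step of the iteration

Let $\ell_j=V_j-\tilde V_j$ and $\Delta_j=V_j-f(\cdot,\pi_j)-P^{\pi_j}V_{j-1}\ge0$. Then
$$\ell_0=0,\qquad\ell_j=\Delta_j+P^{\pi_j}\ell_{j-1}.\tag{5}$$
We measure the loss by $y_j=\max\{\operatorname{sd}(\ell_j),\,2\operatorname{sp}(\ell_j)\}$.

For a reference vector $w\in\mathbb R^{K-1}$, put
$$Q=f+w\cdot\hat\psi,\qquad G(x,u)=\max_{u'}Q(x,u')-Q(x,u),$$
$$G_j=G(\cdot,\pi_j),\qquad b_j=\bar R^{-1}\int G_j\,d\mu,\qquad e_j=a_j-w.$$

**Lemma 4.** Let $1\le j\le N$, and suppose that
$$\operatorname{sd}(V_{j-1}-w\cdot\psi)\le\delta,\qquad|\zeta_{j-1}|\le\delta.\tag{6}$$
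Then
$$|e_{j-1}|\le y_{j-1}+2\delta,\qquad G_j\le2\bar R|e_{j-1}|,\qquad\Delta_j\le G_j+2\bar R\delta,\tag{7}$$
and
$$y_j\le\beta y_{j-1}+2\bar R^3b_j+4\bar R^3\delta.\tag{8}$$

*Proof.* Put $h=V_{j-1}-w\cdot\psi$. The first bound in (7) follows from $e_{j-1}=[h]-[\ell_{j-1}]+\zeta_{j-1}$. The second holds because $\pi_j$ maximises $Q+e_{j-1}\cdot\hat\psi$ and $|\hat\psi|\le\bar R$. The third follows from $f+P^uV_{j-1}=Q+P^uh$ and $\operatorname{sp}(h)\le2\bar R\delta$.

By (5) and Lemma 1,
$$\operatorname{sp}(\ell_j)\le\bar R^2\int\Delta_j\,d\mu+\beta\operatorname{sp}(\ell_{j-1})\le\bar R^3b_j+2\bar R^3\delta+\tfrac12\beta y_{j-1}.$$
Next, $\|G_j\|_{L^2_\mu}^2\le2\bar R^2b_j|e_{j-1}|$, so $\|G_j\|_{L^2_\mu}\le\frac14|e_{j-1}|+2\bar R^2b_j$. Therefore
$$\operatorname{sd}(\ell_j)\le\|G_j\|_{L^2_\mu}+2\bar R\delta+\tfrac12\operatorname{sp}(\ell_{j-1})\le\tfrac12y_{j-1}+2\bar R^2b_j+3\bar R\delta.$$
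Since $\beta\ge\frac12$ and $\bar R\ge1$, these two estimates give (8). ∎

At any single step we may take $w=[V_{j-1}]$ and $\delta=z$. Then $b_j\le2(y_{j-1}+2z)$, so (8) gives $y_j+3z\le5\bar R^3(y_{j-1}+3z)$. Also, (7) gives $\Delta_j\le2\bar R(y_{j-1}+3z)$. Hence
$$y_j+3z\le3z(5\bar R^3)^j,\qquad0\le\ell_N\le2\bar RN\max_{j<N}(y_j+3z).\tag{9}$$
These bounds also hold for time-dependent rewards. The improvement comes from using one $w$ at all steps.

### 4.2 Upper bounds

**Proposition 1.** Let $0\le i<N$, and suppose that (6) holds for all $i<j\le N$ with the same $w$ and the same $\delta>0$. Then
$$y_j+2\delta\le e^{CE}(y_i+2\delta),\qquad i\le j\le N.$$

*Proof.* Fix $p>0$ and put $Y_j=\max\{y_j+2\delta,\ \delta/p\}$. For $j>i$, Lemma 4 gives
$$|e_{j-1}|\le Y_{j-1},\qquad b_j\le2Y_{j-1},\qquad y_j+2\delta\le\beta Y_{j-1}+2\bar R^3b_j+6\bar R^3\delta.$$
Call step $j$ *costly* if $b_j>pY_{j-1}$. Since $\delta\le\min\{\frac12,p\}Y_{j-1}$, we obtain
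$$\frac{Y_j}{Y_{j-1}}\le\begin{cases}8\bar R^3&\text{at every step},\\ \max\{1,\beta+8\bar R^3p\}&\text{if step $j$ is not costly}.\end{cases}\tag{10}$$

The *level* of step $j$ is $\lfloor\log_2Y_{j-1}\rfloor$. There may be many costly steps, but we claim that they occupy at most
$$\nu(p)=\min\{6(16/p)^{K/2},\ 8A/p\}\tag{11}$$
distinct levels.

*First bound in (11).* The points $q_j=\bar R^{-1}\int\hat\psi(x,\pi_j(x))\mu(dx)$ lie in the unit ball. At step $j$ the control $\pi_l(x)$ from any other step $l$ was also available. Comparing it with $\pi_j(x)$ in (2) and integrating gives
$$(q_j-q_l)\cdot e_{j-1}\ge b_j-b_l.\tag{12}$$

Divide the costly steps into classes indexed by $s\in\{p,2p,4p,\dots\}$, according to
$$sY_{j-1}<b_j\le2sY_{j-1}.$$
Only $s<2$ occurs. Fix a class and a residue modulo $3$. For each level with this residue that the class occupies, select one step of the class at that level.

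If $l$ and $j$ are selected and $l$ has the lower level, then $Y_{l-1}\le Y_{j-1}/4$. Thus
$$b_j-b_l>sY_{j-1}-2sY_{l-1}\ge\tfrac s2Y_{j-1}\ge\tfrac s2|e_{j-1}|.$$
By (12), $e_{j-1}\ne0$ and $(q_j-q_l)\cdot e_{j-1}/|e_{j-1}|\ge s/2$. Ordered by level, the selected points therefore satisfy the hypothesis of Lemma 3 with $t=s/2$. The class occupies at most $3(16/s)^{K/2}$ levels. Summing over $s$ and using $K\ge2$ proves the first bound.

*Second bound in (11).* Let $A<\infty$. At a costly step of level $k$ we have $G_j<2^{k+2}\bar R$, so
$$p<2^{-k}b_j\le\int\sum_{u\in U}\frac{G(x,u)}{2^k\bar R}\,\mathbf 1\{G(x,u)<2^{k+2}\bar R\}\,\mu(dx).$$
For fixed $(x,u)$, the summand adds up to at most $8$ over $k\in\mathbb Z$. So at most $8A/p$ levels contain a costly step.

*Conclusion.* If $Y_j>Y_i$, the interval $[\ln Y_i,\ln Y_j]$ is covered by the intervals $[\ln Y_{l-1},\ln Y_l]$ of the upward steps. By (10), those of all costly steps at level $k$ lie in the single interval $[k\ln2,\ k\ln2+\ln(16\bar R^3)]$. Each of the others has length at most $(8\bar R^3p-1/\tau)^+$.

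Also, $Y_i\le\max\{1,1/p\}(y_i+2\delta)$ and $\ln\max\{1,1/p\}\le\nu(p)$. Hence
$$\ln\frac{y_j+2\delta}{y_i+2\delta}\le\bigl(1+\ln(16\bar R^3)\bigr)\nu(p)+N(8\bar R^3p-1/\tau)^+.$$
The choice $p=16N^{-2/(K+2)}$ bounds the right side by $CN^{K/(K+2)}$. If $A<\infty$, the choice $p=\sqrt{A/N}$ bounds it by $C\sqrt{AN}$. If $\tau<\infty$, the choice $p=1/(8\bar R^3\tau)$ bounds it by $CE_{\rm mix}$. ∎

**Proof of Theorem 1.** By stationarity, (6) holds at every step with $w=[g]$ and any $\delta>z$. Apply Proposition 1 with $i=0$ and $y_0=0$, and let $\delta\downarrow z$. Then (9) gives $\ell_N\le6\bar RNe^{CE}z$. Since $E\ge1$, the prefactor can be absorbed into $C$. ∎

**Proof of Theorem 2.** If $z\ge\Gamma_1$, use $\ell_N\le2N\Gamma_1$. If $z=0$, use (9). Otherwise put
$$t=\Gamma_1^{1-\alpha}z^\alpha\ge z,\qquad i=\lfloor\alpha\tau\ln(\Gamma_1/z)\rfloor.$$
The definition of $\alpha$ gives $(5\bar R^3)^iz\le t$. By (9), $y_j+3z\le3t$ for $j\le\min\{i,N\}$, which settles the case $i\ge N$.

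Let $i<N$. From (1) and Lemma 1,
$$\operatorname{osc}(V_{j+1}-V_j)\le\operatorname{sp}(V_j-V_{j-1})\le\beta\operatorname{osc}(V_j-V_{j-1}),$$
and $\operatorname{osc}(V_1-V_0)\le4\Gamma_1$. Hence, for $j\ge i$,
$$\operatorname{sd}(V_j-V_i)\le2\Gamma_1\tau e^{-i/\tau}\le4\tau t.$$
So Proposition 1 applies with $w=[V_i]$ and $\delta=5\tau t$. It gives $y_j+3z\le y_j+2\delta\le13\tau te^{CE_{\rm mix}}$ for $j\ge i$. Insert this in (9), and absorb the prefactor using $\tau\le E_{\rm mix}$. ∎

### 4.3 Lower bound

We first build problems in which each control dictates the direction of the next regression error. We then arrange the controls in a sequence as long as Lemma 3 permits, up to a constant factor.

#### 4.3.1 Reduction to a recursion

Lyapunov's convexity theorem (Lyapunov, 1940) states that a non-atomic finite vector measure with values in $\mathbb R^n$ has convex range. Call a set $B$ *neutral* if
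$$\int_B\psi\,d\mu=0,\qquad\int_B\psi\psi^T\,d\mu=\mu(B)\,\mathrm{Id}.$$
The set $\mathcal D$ is neutral. By Lyapunov's theorem, a neutral set can be partitioned into finitely many neutral sets of prescribed measures.

Choose $\lambda\in(\bar R^{-2},\frac12)$ and put $\lambda'=1-2\lambda$. Partition $\mathcal D$ into neutral sets $B_0,B_1,B_2$ of measures $\lambda,\lambda,\lambda'$. Choose $\eta\in(0,1]$ with $\eta|\psi|\le\frac12$ and $1+\eta|\psi|\le\lambda\bar R^2$ everywhere. Given $\tau$, put
$$\kappa=\beta^2\eta^2\lambda',\qquad\kappa_0=\eta^2\lambda'/4,$$
so that $\kappa_0\le\kappa\le1$.

A control is a triple $u=(q,\omega,c)$ with $q,\omega\in\mathbb R^{K-1}$, $|q|\le1$, $|\omega|=1$ and $c\ge0$. The set $U$ will be finite and will contain a control with $c=0$. Define
$$r_i^q=\lambda^{-1}\mathbf 1_{B_i}(1+\eta\,q\cdot\psi)\quad(i=0,1),\qquad s_\omega=\mathbf 1_{B_1}+\mathbf 1_{B_2}(\tfrac12-\eta\,\omega\cdot\psi).$$
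By neutrality, $r_i^q$ is a probability density with $[r_i^q]=\eta q$. Also $0\le s_\omega\le1$ and $[s_\omega]=-\eta\lambda'\omega$. The problem is
$$r(x,u;\cdot)=\tfrac1\tau+\beta\{s_\omega(x)r_1^q+(1-s_\omega(x))r_0^q\},\qquad f(x,u)=-\kappa c\,\mathbf 1_{B_1\cup B_2}(x),\qquad g=1.$$
Here $r\le\bar R^2$, $\tau$ is a mixing time, and $V_j\equiv1$. So the problem is stationary and $\epsilon_K=0$.

Since $\hat\psi(x,u)=\beta\eta q$, the map $\pi_j$ takes a single value $u_j$ on $B_1\cup B_2$. Suppose that $\ell_{j-1}$ is constant on $B_0$ and on $B_1$, and let $L_j$ be the second constant minus the first. Then (5) gives, whichever control is used on $B_0$,
$$\ell_j=\text{const}+\kappa c(u_j)\mathbf 1_{B_1\cup B_2}+\beta L_j\,s_{\omega(u_j)}.$$
The supposition therefore holds for all $j$, and $[\tilde V_j]=\beta\eta\lambda'L_j\omega(u_j)$.

With $\xi_j=\zeta_j/(\beta\eta\lambda')$, the algorithm becomes
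$$u_{j+1}\in\arg\max_{u\in U}\{q(u)\cdot(L_j\omega(u_j)+\xi_j)-c(u)\},\qquad L_{j+1}=\beta L_j+\kappa c(u_j).\tag{13}$$
It starts from $L_0=0$ and a control $u_0$ of zero cost.

Under any policy, $\mathbb P(X_{n+1}\in B_1)\ge\lambda/\tau+\beta\,\mathbb P(X_n\in B_1)$. If $X_0\sim\mu$, this probability stays at least $\lambda$, so
$$\int\ell_N\,d\mu\ge\lambda\kappa\sum_{j=1}^Nc(u_j).\tag{14}$$

A constant error $\zeta_j\equiv\zeta$ can be produced by approximation error alone, through reward shaping (Ng, Harada and Russell, 1999). Let $v=(\zeta\cdot\psi)(\mathbf 1_{B_2}/\lambda'-1)$. Then $\Pi v=0$ and $P^uv=-\zeta\cdot\hat\psi$. Make the replacement
$$f\to f+v-P^uv,\qquad g\to g+v.\tag{15}$$
This adds $v$ to the value of every policy. The problem remains stationary, the loss of each policy is unchanged, and now $\epsilon_K\le|\zeta|/\lambda'$. The objective in (2) gains $v(x)+\zeta\cdot\hat\psi$. So with exact projections the new problem follows (13) with $\zeta_j\equiv\zeta$.

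#### 4.3.2 The controls

From now on $N$ is large. Put
$$p=N^{-2/(K+2)},\qquad\tau=8/(\kappa_0p).$$
Choose a sequence of unit vectors $\theta_1,\theta_2,\dots$ with period $W\ge2$, and with $\theta_1$ independent of $N$, such that
$$\theta_k\cdot\theta_l\le1-400p\quad\text{if }k\not\equiv l\pmod W.$$
We can take $W$ at least a constant times $p^{-(K-2)/2}$. For $K=2$ use the two vectors $\pm1$. For $K\ge3$ use a maximal $\sqrt{800p}$-separated subset of the sphere.

Set
$$\rho_k=\tfrac12+100pk/W,\qquad c_k=20^{k-1}\sigma\ln^2N.$$
Let $I$ be the largest integer with $I\le\gamma_1N^{K/(K+2)}$ and $c_I\le1/N$. Since $\sigma\le N^{-3/2}$, we have $I\ge1$. For a sufficiently small constant $\gamma_1>0$,
$$\rho_I\le\tfrac34,\qquad8I/(\kappa_0p)\le N/4.\tag{16}$$
The controls are the following.

| Control | $q$ | $\omega$ | $c$ |
|---|---|---|---|
| idle, $O$ | $0$ | $\theta_1$ | $0$ |
| seed, $S$ | $\theta_1/4$ | $\theta_1$ | $\sigma$ |
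| hold, $H_k$ ($1\le k\le I$) | $\rho_k\theta_k$ | $\theta_k$ | $c_k$ |
| turn, $T_k$ ($1\le k<I$) | $(\rho_k+p)\theta_k$ | $\theta_{k+1}$ | $2c_k$ |

Put $\underline L_1=8c_1$, and $\underline L_k=c_{k-1}/(2p)=c_k/(40p)$ for $k\ge2$. Then $8c_k\le\underline L_k\le c_k/p$.

**Lemma 5.** Let $1\le k\le I$, $|\xi|\le c_1/10$ and $L\ge0$. If $k<I$, assume also $L\le3c_k/p$. Let $u$ maximise the score $q\cdot(L\theta_k+\xi)-c$.

(i) If $L\ge\underline L_k$, then $u\in\{H_k,T_k\}$. If $k=1$, then in any case $u\in\{O,S,H_1,T_1\}$.

(ii) If $L\le c_k/(2p)$, then $u\ne T_k$. If $k<I$ and $L\ge2c_k/p$, then $u\ne H_k$.

*Proof.* The vector $\xi$ changes a difference of two scores by at most $c_1/5$. With $\xi=0$, the score of $T_k$ minus that of $H_k$ is $pL-c_k$, which proves (ii). For (i) it suffices to show that, with $\xi=0$, the control $H_k$ leads each excluded control by at least $c_k$.

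If $l\le k+1$ and $l\ne k$, both $H_l$ and $T_l$ satisfy
$$q\cdot\theta_k\le\rho_k-99p.\tag{17}$$
Indeed, if $l\equiv k$ then $\rho_l\le\rho_k-100p$. Otherwise $q\cdot\theta_k\le(\rho_l+p)(1-400p)\le\rho_l-199p$, and $\rho_l\le\rho_k+50p$. There are now four cases.

- For $l=k+1$, (17) gives a lead of at least $19c_k$.
- For $l=k+i$ with $i\ge2$, we have $q\cdot\theta_k\le\rho_k+(50i+1)p$. The lead is at least $(20^i-1-3(50i+1))c_k\ge c_k$.
- For $l<k$ and $L\ge\underline L_k$, (17) gives a lead of at least $99pL-c_k\ge c_k$.
- For $O$ and $S$, when $L\ge\underline L_k$, the lead is at least $L/4-c_k\ge c_k$. ∎

#### 4.3.3 Proof of Theorem 3

**The errors.** Let $n_0=\lceil\ln^3N\rceil$, and let $2\gamma_0$ be the probability that a standard normal variable exceeds $5$. Consider the event
$$\max_{j<N}|\xi_j|\le c_1/10,\qquad\#\{j<n_0:\theta_1\cdot\xi_j>4\sigma\}\ge\gamma_0n_0.\tag{18}$$
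In case (b), apply (15) with $\zeta=5\sigma\theta_1$. For large $N$, (18) holds and $\Gamma\le2+O(N\sigma)\le3$.

In case (a), we have $\Gamma\le2$, and we show that (18) has probability tending to one, uniformly in $M\ge N^3$. All costs are at most $1/N$, so $J_j^m\in[0,1]$. The basis is bounded. Hoeffding's inequality, applied conditionally at each step, shows that the first condition fails with probability at most $2KN\exp(-\gamma_2\ln^4N)$ for some constant $\gamma_2>0$.

For the second condition, let $\zeta_j^0=\frac1M\sum_m\psi(X_j^m)$. These vectors are i.i.d., and $\mathbb P(\theta_1\cdot\zeta_j^0>5\sigma)\to2\gamma_0$ by the central limit theorem. So with probability tending to one, $\theta_1\cdot\zeta_j^0>5\sigma$ for at least $\gamma_0n_0$ indices $j<n_0$.

For $j<n_0$ we have $|J_j^m-1|\le n_0/N$. By Lemma 2 and Chebyshev's inequality,
$$\mathbb P\Bigl(\max_{j<n_0}|\zeta_j-\zeta_j^0|>\sigma\Bigr)\le Kn_0^3/N^2.$$
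Since $\beta\eta\lambda'\le1$, the second condition follows. The rest of the proof is deterministic, on the event (18).

**The start.** Say that step $j$ *enters stage $k$* if $u_j=H_k$ and $\underline L_k\le L_j\le c_k/p$.

By induction and Lemma 5, for $j\le n_0+2$ we have $u_j\in\{O,S,H_1\}$ and $L_j\le jc_1\le c_1/(2p)$. In this range $S$ beats $O$ whenever $\theta_1\cdot\xi_j>4\sigma$, and then $c(u_{j+1})\ge\sigma$. Because $\beta^{n_0}\to1$, for large $N$ we get
$$L_{n_0+1}\ge\beta^{n_0}\kappa\gamma_0n_0\sigma\ge16c_1.$$
By Lemma 5, $u_{n_0+2}=H_1$. Also $L_{n_0+2}\ge8c_1$, so step $n_0+2$ enters stage $1$.

**From one stage to the next.** Suppose that stage $k<I$ has been entered. Whenever $u_j\in\{H_k,T_k\}$ and $L_j\le3c_k/p$, the choice of $\tau$ gives
$$\kappa_0c_k/2\le L_{j+1}-L_j\le2c_k.\tag{19}$$
By Lemma 5, $H_k$ is followed by $H_k$ or $T_k$, and it is repeated only if $L_j<2c_k/p$. So while $H_k$ is in use, $L_j$ increases and stays at most $2c_k/p+2c_k$.

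By (19), within $6/(\kappa_0p)$ steps we reach an index $t$ with $u_t=H_k$ and $u_{t+1}=T_k$. Lemma 5(ii) and (19) give
$$\underline L_{k+1}<L_t\le L_{t+1}\le L_{t+2}\le3c_k/p\le c_{k+1}/(2p).$$
Since $\omega(T_k)=\theta_{k+1}$, Lemma 5 with index $k+1$ gives $u_{t+2}=H_{k+1}$. Thus stage $k+1$ is entered at most $8/(\kappa_0p)$ steps after stage $k$.

**The loss.** By (16), stage $I$ is entered by step $N/2$. The control $H_I$ is used from then on, by Lemma 5 and the inequality $\beta\underline L_I+\kappa c_I\ge\underline L_I$. So (14) gives
$$\int\ell_N\,d\mu\ge\lambda\kappa_0Nc_I/2.$$
By the maximality of $I$, either $c_I>1/(20N)$ or $I=\lfloor\gamma_1N^{K/(K+2)}\rfloor$. In both cases (4) holds for a small enough $\gamma$. ∎

## 5 Examples

All projections in this section are exact.

### 5.1 Value iteration on a stationary mixing problem

This is a controlled version of the divergence example of Tsitsiklis and Van Roy (1996). Let $\mu$ be uniform on $[-1,1]$, take the basis $\{1,x\}$ and $U=\{0,1\}$, and set $\operatorname{sgn}0=1$.

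With probability $1/5$ the next state is drawn from $\mu$. Otherwise it is uniform on $[-1,-0.8]$ if $x<0$ and $u=0$, and uniform on $[0.8,1]$ in all other cases. Thus we may take $\bar R=3$ and $\tau=5$. For $0<\sigma\le\frac12$ let
$$g=\sigma\operatorname{sgn},\qquad f(x,u)=0.2\sigma\operatorname{sgn}x-u.$$
The control $u=0$ is optimal, by a margin of at least $1-1.6\sigma\ge0.2$. We have $V_j=g$ and $\epsilon_K=\sigma/2$.

Value iteration computes $\hat V_0=g$ and $\hat V_{j+1}=\max_u\{f+P^u\Pi\hat V_j\}$. Let $t_j$ be the slope of $\Pi\hat V_j$. From $\Pi\operatorname{sgn}=1.5x$, $P^0x=0.72\operatorname{sgn}x$ and $P^1x=0.72$ we get
$$t_0=1.5\sigma,\qquad t_{j+1}=0.3\sigma+\min\{1.08\,t_j,\ 0.75\}.$$
Since $t_j\le0.9$, we have $\|\hat V_j\|_\infty\le\sigma+j$, so truncation at $\pm\Gamma$ would have no effect.

For $j\ge13\ln(1/\sigma)$ we have $t_j\ge0.75$. Then $1.44\,t_j>1$, and the scheme chooses $u=1$ on $\{x<0\}$. Starting from $\mu$, this set has probability at least $0.1$ at every date. The loss is therefore at least
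$$0.02\,\bigl(N-\lceil13\ln(1/\sigma)\rceil\bigr).$$
It is of order $N$ even when $\sigma=e^{-N/26}$. By Theorem 1, performance iteration loses at most an absolute constant times $N\sigma$.

### 5.2 Two controls

Use the construction of Section 4.3.1 with $\tau=\infty$, a unit vector $\theta$, the idle control $(0,\theta,0)$ and one active control $(\theta,\theta,c)$. Split each of $B_1$ and $B_2$ into $I=\lceil\sqrt N\rceil$ neutral pieces of equal measure, and let $c=2^{k-2}\sigma$ on the $k$-th pieces. Use (15) to make $\xi_j\equiv\sigma\theta$.

Each density $r_1^q$ gives equal mass to the pieces of $B_1$. So the derivation of (13) remains valid, with the control chosen piece by piece, and with $L_j$ and the cost averaged over the pieces.

Put $x_j=L_j+\sigma$, a non-decreasing sequence. At step $j+1$ the active control is used on every piece whose cost is below $x_j$. Keeping only the dearest such piece gives
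$$x_{j+2}\ge x_j+\frac{\kappa}{2I}\min\{x_j,\ 2^{I-1}\sigma\}.$$
Hence, for large $N$ and some $\gamma>0$,
$$x_{N+1}\ge\sigma\min\{(1+\kappa/(2I))^{\lfloor N/2\rfloor},\ 2^{I-1}\}\ge\sigma e^{\gamma\sqrt N}.$$
Since $\int\ell_N\,d\mu\ge\lambda L_{N+1}$ and $\epsilon_K\le\sigma$, the order $\sqrt N$ in Theorem 1 is attained with $A=2$.

### 5.3 Dropping the hypotheses

**A time-dependent reward.** Use the same two controls without splitting, with $\tau=8/\kappa_0$ and $\xi_j\equiv\sigma\theta$. Put $\varrho=1+\kappa_0/8$, and let the active control cost $\sigma\varrho^j/2$ at step $j+1$. The recursion (13) still applies.

We claim that $x_j=L_j+\sigma\ge\sigma\varrho^{j-1}$. This holds for $j=0,1$. If it holds for $j$ and $j+1$, the active control is used at step $j+1$, and
$$x_{j+2}\ge\beta x_{j+1}+\kappa\sigma\varrho^j/2\ge\sigma\varrho^{j+1}.$$
The loss is thus at least $\lambda\sigma(\varrho^N-1)$, although $K$, $A$ and $\tau$ are fixed.

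**Neither stationarity nor mixing.** The same costs can arise in a time-homogeneous problem. Add three states $\mathsf o,\mathsf a,\mathsf b$. Give each of them, and $\mathcal D$, training mass $1/4$. Extend the basis by zero and add the three indicators.

The states $\mathsf o$ and $\mathsf a$ are absorbing, with running rewards $0$ and $1$ and terminal reward $0$. At $\mathsf b$, control $i$ pays $d_i$ and leads to $\mathsf a$ with probability $t_i$, and otherwise to $\mathsf o$. Thus $V_j(\mathsf b)=\max_i\{d_i+t_i(j-1)\}$ for $j\ge1$. For small $\sigma$, taking these lines to be tangents and choosing $g(\mathsf b)$ suitably gives $V_j(\mathsf b)=\tau\kappa\sigma\varrho^j/2$ for $0\le j\le N$.

On $\mathcal D$, remove the cost of the active control and keep the shaping terms (15). Replace the draw from $\mu$, which has probability $1/\tau$, by a jump. The jump goes to $\mathsf o$ if the active control is used on $B_1\cup B_2$, and to $\mathsf b$ otherwise. The new densities are bounded by $4\bar R^2$.

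The algorithm is exact on the new states. At step $j+1$ the active control forfeits $V_j(\mathsf b)/\tau=\kappa\sigma\varrho^j/2$, so (13) is unchanged and the loss again grows like $\sigma\varrho^N$. Time-homogeneity alone therefore does not suffice in Theorems 1 and 2.

## 6 Conclusions

On stationary problems, performance iteration amplifies regression errors by $\exp(\Theta(N^{K/(K+2)}))$ in the worst case. The exponent comes from the number of times a convex set in $\mathbb R^{K-1}$ can be enlarged by a given amount inside a ball. For mixing processes the loss per step is controlled by the one-step error uniformly in the horizon, and this fails for value iteration. Re-simulating paths therefore has a provable benefit even when the basis approximates only the true value function.

Our constants are large, and the results describe growth rates rather than practical sample sizes. We do not know whether the Hölder exponent in Theorem 2 is optimal.
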